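# Additive Approximation for Minimum Degree Survivable Network Design with Parallel Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the edge-connectivity SURVIVABLE NETWORK DESIGN problem with degree constraints, in the version where an edge of the input graph may be picked several times. Our main result is a polynomial time algorithm that meets arbitrary pairwise connectivity requirements exactly and exceeds each degree bound $B_v$ by only $O(\log^2 n)$, whenever the instance is feasible. In particular, the minimum possible maximum degree can be approximated within an additive $O(\log^2 n)$. The best previous degree guarantee was $\min\{2B_v+2,\ B_v+3r_{\max}\}$, where $r_{\max}$ is the largest requirement. The standard linear programming relaxation cannot give our bound, since its additive integrality gap is $\Omega(n)$. We overcome the gap with a stronger relaxation built on a depth-first search tree. Edge costs and multiplicity bounds can be included, but they too are met only up to an additive error of $O(\log^2 n)$ edges per vertex.

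## 1. Introduction

In the SURVIVABLE NETWORK DESIGN problem we must choose edges of a graph so that each pair of vertices $u,v$ is joined by $r_{uv}$ edge-disjoint paths. A degree constraint limits the number of chosen edges at a vertex $v$ to $B_v$. Deciding feasibility is then NP-hard, as it includes the HAMILTONIAN PATH problem. The basic question is by how much an efficient algorithm has to exceed the degree bounds.

For spanning trees and Steiner trees one extra edge per vertex suffices [3]. For general requirements, Lau, Naor, Salavatipour and Singh [11] introduced the iterative relaxation method and obtained degrees at most $2B_v+3$. Later algorithms have an additive error, but it grows linearly with the largest requirement. For the linear program behind these algorithms this growth is unavoidable [12].

We show that, when parallel copies of edges are allowed, a stronger linear program brings the error down to polylogarithmic for all requirements.

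### 1.1. Previous Work

Jain [8] gave a 2-approximation algorithm for the minimum cost problem without degree constraints. The version with parallel copies was studied earlier by Goemans and Bertsimas [5].

With degree constraints, Fürer and Raghavachari [3] found spanning and Steiner trees whose maximum degree is within one of optimal. For minimum cost spanning trees, Goemans [4] obtained error two and Singh and Lau [17] obtained error one. Table 1.1 lists the results for general requirements.

| Reference | Degree of $v$ | Cost | Multiplicity bounds |
|---|---|---|---|
| Lau et al. [11] | $2B_v+3$ | $2\,\mathrm{OPT}$ | met |
| Louis and Vishnoi [15] | $2B_v+2$ | $2\,\mathrm{OPT}$ | met |
| Lau and Singh [12] | $B_v+6r_{\max}+3$ | $2\,\mathrm{OPT}$ | met |
| Lau and Zhou [13] | $\min\{2B_v+2,\ B_v+3r_{\max}\}$ | $2\,\mathrm{OPT}$ | met |
| This paper | $B_v+O(\log^2 n)$ | additive error | exceeded by $O(\log^2 n)$ |

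TABLE 1.1. *Results for arbitrary edge-connectivity requirements.*

To our knowledge, the degree bound of [13] was the best known for general requirements even with no costs and no multiplicity bounds.

More is known in special cases. For a uniform requirement $k$, Hershkowitz, Klein and Zenklusen [7] achieved optimal cost with connectivity $k-O(1)$. Kumar and Swamy [10] improved this result, added degree bounds with constant error, and asked for additive guarantees for more general requirements. Additive degree errors are also known for bounded degree traveling salesman problems, where edges may be duplicated; see Lee, Kwak and An [14].

### 1.2. Our Results

We are given a connected simple graph $G=(V,E)$ with $n\ge2$ vertices, integer requirements $r_{uv}\ge0$, integer degree bounds $B_v$, costs $c_e\ge0$, and multiplicity bounds $U_e\in\{1,2,\dots,\infty\}$. A *network* is a vector $x\in\mathbb Z_+^E$, viewed as a multigraph. Degrees count all copies of an edge.

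The instance is *feasible* if some network meets all requirements and all bounds, and OPT is then the least cost of such a network. Let $\Gamma=\sum_{v}\max_{e\ni v}c_e$.

**THEOREM 1.1.** *There is a deterministic polynomial time algorithm that, given a feasible instance, returns a network with at least $r_{uv}$ edge-disjoint paths between every pair $u,v$, such that*

1. *each vertex $v$ has degree at most $B_v+O(\log^2 n)$;*
2. *each edge $e$ is used at most $U_e+O(\log^2 n)$ times;*
3. *the cost is at most $\mathrm{OPT}+O(\log^2 n)\cdot\Gamma$.*

The main case is $U_e=\infty$, where the second condition disappears.

**THEOREM 1.2.** *Suppose every edge may be used any number of times, and let $\Delta^*$ be the least maximum degree of a network meeting the requirements. A network that meets the requirements and has maximum degree $\Delta^*+O(\log^2 n)$ can be found in polynomial time.*

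Theorem 1.1 has two limitations. If $U_e=1$, the output may repeat edges, so the additive question for subgraphs remains open. Also, the cost guarantee is additive and does not imply a constant ratio.

### 1.3. Techniques and Overview

The integrality gap comes from parity. A set with an odd number $d$ of boundary edges can relay only $(d-1)/2$ paths between outside vertices, while a fractional solution may relay $d/2$. There are exponentially many sets on which this could happen.

Our first observation is that one laminar family of sets suffices, and that it depends only on $G$. It consists of the light subtrees of a depth-first search tree, which we call *branches*. If a network misses each requirement by a small amount but has enough edges leaving every branch, then it can be completed with few edges per vertex (Section 5).

Second, we give each branch with odd requirement a *claw*, a star on at most four of its boundary edges that is chosen as a unit. The other boundary edges then have an even lower bound. We show by splitting-off that this is a valid relaxation up to an error of $O(\log n)$ (Section 3).

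Third, we round in $O(\log n)$ phases. Each phase lowers the requirements by a constant, adds a few edges per vertex, and computes a basic solution with at most half as many fractional variables (Section 4). The evenness of the lower bounds excludes the one configuration on which the counting argument would fail.

Several ingredients come from earlier work. Uncrossing and the dropping of degree constraints follow [8, 11]. Rounding up edges between vertices of small fractional degree, and counting along chains of tight sets, follow [12]. Additive relaxation of connectivity appears in [7, 10], and halving the number of fractional variables is in the spirit of Karmarkar and Karp [9]. We also use heavy paths [18], Mader's theorem [16], vertex detachments as in [1], and the covering of maximally deficient sets in rounds [6].

## 2. A Stronger Relaxation

Let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $E(X,Y)$ be the set of edges between $X$ and $Y$. For an edge set $J$ write $x(J)=\sum_{e\in J}x_e$. Put
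$$R(S)=\max\{r_{uv}:u\in S,\ v\notin S\},\qquad R_\sigma(S)=\max\{R(S)-\sigma,0\},$$
with $R(\emptyset)=R(V)=0$. A network meets the requirements if and only if $x(\delta(S))\ge R(S)$ for all $S$.

Every function defined by pairwise requirements, including $R$ and $R_\sigma$, is symmetric and *weakly supermodular* [8]. The latter means that for all $S,S'$ at least one of the following holds:
$$R(S)+R(S')\le R(S\cap S')+R(S\cup S'),$$
$$R(S)+R(S')\le R(S-S')+R(S'-S).$$
A symmetric submodular function, such as $x(\delta(\cdot))$, satisfies both reverse inequalities. Subtracting it therefore preserves weak supermodularity.

**Integrality Gap Example.** The standard relaxation has the constraints $x(\delta(S))\ge R(S)$ and $x(\delta(v))\le B_v$. The following example is essentially that of [12], and it is unaffected by parallel copies.

Take the complete bipartite graph with sides $\{s,t\}$ and $\{v_1,\dots,v_{2k}\}$. Let $r_{st}=k$ and $r_{sv_i}=1$ for all $i$. Setting $x_e=1/2$ everywhere is feasible with maximum degree $k$. Suppose a network uses $a_i$ copies of $sv_i$ and $b_i$ copies of $tv_i$. Then $\sum_i\min(a_i,b_i)\ge k$ and $a_i+b_i\ge1+\min(a_i,b_i)$. Hence $s$ or $t$ has degree at least $3k/2$.

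**Branches.** Fix a rooted depth-first search tree $T$ of $G$. Every edge of $G$ joins a vertex, its *lower end*, to a proper ancestor, its *upper end*. Let $T_v$ be the set of descendants of $v$, including $v$.

Each non-leaf vertex designates one child with a largest subtree as *heavy*, and its other children are *light*. A *branch* is a set $K=T_v$ with $v$ light, and we write $\mathrm{top}(K)=v$. A *neighbor* of $K$ is a vertex outside $K$ that is adjacent to $K$ in $G$. With $h=\lceil\log_2n\rceil$, the following facts are immediate.

- **(B1)** The branches form a laminar family, and each vertex lies in at most $h$ of them.
- **(B2)** Every edge of $\delta(K)$ has its lower end in $K$, and exactly one of these edges belongs to $T$.
- **(B3)** If a neighbor of a branch $K'$ lies in a branch $K$, then $K'\subsetneq K$. In particular, disjoint branches are not adjacent.

To *add a path* between two vertices means to increase $x$ by one along the path of $T$ that joins them. If both vertices lie in a branch, so does the path.

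**Claws.** A branch $K$ is *odd* if $R(K)$ is odd, and then we put $k_K=\min\{R(K),3\}$. A *claw* of an odd branch $K$ is a multiset $\tau$ of edges of $\delta(K)$ with $k_K\le|\tau|\le4$. Its *tips* are the upper ends of these edges, counted with multiplicity. Define
$$\gamma_\tau(S)=\min\{\text{number of tips in }S,\ \text{number of tips outside }S\}.$$
This is the least contribution to the cut $S$ of a star that joins a new center vertex to the tips. It is symmetric and submodular.

Let $\mathcal C$ be a set of odd branches, initially all of them. We have a variable $y_{K,\tau}$ for each $K\in\mathcal C$ and each claw $\tau$ of $K$. Writing $\chi^\tau$ for the multiplicity vector of $\tau$, define
$$\bar x=x+\sum_{K,\tau}y_{K,\tau}\chi^\tau,\qquad f(S)=x(\delta(S))+\sum_{K,\tau}y_{K,\tau}\gamma_\tau(S),$$
$$b(K)=x(\delta(K))+\sum_{K'\subsetneq K}\sum_\tau y_{K',\tau}\,\chi^\tau(\delta(K)).$$
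Let $\ell_K=R(K)-k_K$ if $K\in\mathcal C$, and $\ell_K=2\lceil R(K)/2\rceil$ otherwise. Note that *$\ell_K$ is always even*. With $\sigma=8h+1$, the relaxation is:

$$
\begin{array}{llll}
\text{(LP)}\quad\text{minimize}& c\cdot\bar x\\
\text{subject to}&\sum_\tau y_{K,\tau}=1&\forall K\in\mathcal C&(1)\\
&f(S)\ge R_\sigma(S)&\forall S\subseteq V&(2)\\
&b(K)\ge\ell_K&\forall\text{ branches }K&(3)\\
&\bar x(\delta(v))\le B_v+72h&\forall v\in V\\
&\bar x_e\le U_e+72h&\forall e\in E\\
&x,y\ge0.
\end{array}
$$

There are polynomially many variables. Constraints (2) can be separated by minimum cut computations in the graph with a center vertex for every claw. So (LP) can be solved in polynomial time by the ellipsoid method.

We say that a vector $x'$ *exceeds $x$ by at most $D$* if $x'(\delta(v))\le x(\delta(v))+D$ for all $v$, $x'_e\le x_e+D$ for all $e$, and $c\cdot x'\le c\cdot x+D\Gamma$. This holds whenever $x'-x$ is nonnegative and has all degrees at most $D$. The main theorem rests on three lemmas.

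**LEMMA 2.1.** *For every network $x^*$ that meets the requirements, there is a nonnegative solution $(x,y)$ of (1)–(3) such that $\bar x$ exceeds $x^*$ by at most $72h$.*

**LEMMA 2.2.** *Given a nonnegative solution $(x,y)$ of (1)–(3), one can find in polynomial time a network $\hat x$ that exceeds $\bar x$ by at most $O(h^2)$, such that $\hat x(\delta(S))\ge R(S)-O(h)$ for every set $S$ and $\hat x(\delta(K))\ge R(K)$ for every branch $K$.*

**LEMMA 2.3.** *Let $x$ be a network with $x(\delta(S))\ge R(S)-d$ for every set $S$ and $x(\delta(K))\ge R(K)$ for every branch $K$. In time polynomial in $d$ and the input size, one can add edges so that all requirements are met and each degree grows by at most $d(2h+2)$.*

Before proving the lemmas, we derive the theorems from them.

*Proof of Theorem 1.1.* Apply Lemma 2.1 to an optimal network. It shows that (LP) is feasible and has value at most $\mathrm{OPT}+72h\Gamma$. Solve (LP), round the solution by Lemma 2.2, and apply Lemma 2.3 with $d=O(h)$. ∎

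*Proof of Theorem 1.2.* Set $U_e=\infty$ and $B_v=\Delta$ throughout. By binary search, find the least integer $\Delta\in[0,nr_{\max}]$ for which (LP) is feasible. Lemma 2.1 gives $\Delta\le\Delta^*$. Now apply Lemmas 2.2 and 2.3. ∎

## 3. Validity of the Relaxation

In this section we prove Lemma 2.1. We use the following theorem of Mader [16], in the form given by Frank [2].

**THEOREM 3.1.** *Let $z$ be a vertex of degree at least 4 in a multigraph, and suppose no cut-edge is incident with $z$. Then two edges $za,zb$ can be replaced by an edge $ab$ (omitted if $a=b$) without decreasing the edge-connectivity between any two vertices other than $z$.*

*Proof of Lemma 2.1.* Start with $x=x^*$ and $y=0$, and process the branches in order of nonincreasing size. Nothing is done at a branch that is not odd. At an odd branch $K$ we remove a claw $\tau$ from $x$, set $y_{K,\tau}=1$, and add at most 36 paths inside $K$. Thus $\bar x$ is always $x^*$ plus the added paths, and by (B1) it exceeds $x^*$ by at most $72h$.

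Let $H$ be the multigraph consisting of $x$ and, for each chosen claw, a new center joined to its tips. Let $t_{uv}\le2h$ be the number of processed odd branches containing exactly one of $u,v$. Put $q_{uv}=r_{uv}-4t_{uv}$ if this number is at least 2, and $q_{uv}=0$ otherwise. We maintain three properties:

- (i) $H$ has $q_{uv}$ edge-disjoint paths between every pair $u,v\in V$;
- (ii) $x(\delta(K))\ge R(K)$ for every unprocessed branch $K$;
- (iii) $b(K)\ge\ell_K$ for every processed branch $K$.

At the end, (iii) is (3). Property (i) gives (2), because $q_{uv}\ge r_{uv}-8h-1$ and $f(S)$ is the value of a cut of $H$ that meets $V$ in $S$. For a branch that is not odd, (iii) follows from (ii) when it is processed. It remains to process an odd branch $K$.

*Choosing the claw.* By (B3), no earlier claw has a tip in $K$. So all edges of $H$ leaving $K$ belong to $x$. In a copy of $H$, contract $K$ to a vertex $z$. As long as $z$ has degree at least 4, delete a cut-edge at $z$ if there is one, and otherwise apply Theorem 3.1. Since no $q_{uv}$ equals 1, both operations preserve (i) for all pairs outside $K$.

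This partitions the edges leaving $K$ into *blocks*: the deleted single edges, the replaced pairs, and a last block of at most three edges. We choose $\tau$ as a union of blocks.

- If $R(K)=1$, take any block.
- If $R(K)\ge3$ and some union of blocks has exactly three edges, take it.
- Otherwise all blocks are pairs. Then $x(\delta(K))$ is even, hence at least $R(K)+1$, and we take two pairs.

In each case $\tau$ is a claw, and at least $\ell_K$ edges of $x$ still leave $K$ once $\tau$ is removed. This gives (iii) for $K$. Moving $\tau$ from $x$ to $y$ does not change $b$ on any branch processed earlier.

Let $H'$ be the resulting multigraph, and update $q$. The contracted graph $H'/K$ can be obtained from the reduced copy above by subdividing edges, restoring deleted edges, and identifying vertices. Hence $H'/K$ satisfies (i) for all pairs outside $K$.

*Restoring (i).* For a vertex set $X$ of $H'$, let $p(X)$ be the largest $q_{uv}$ over pairs separated by $X$ (zero if there is none), minus the number of edges of $H'$ leaving $X$. The function $p$ is symmetric and weakly supermodular. At most four edges of $H$ were removed, so $p\le4$, and (i) already holds for the pairs separated by $K$.

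Suppose $p(X)>0$. Then $X$ contains an end of a removed edge, since (i) held in $H$. Also $X$ meets $K$: otherwise $X$ is a cut of $H'/K$, and every pair that it separates is either outside $K$ or separated by $K$.

Let $p^*=\max p$, and suppose $p^*>0$. By weak supermodularity, the minimal sets with $p(X)=p^*$ are pairwise disjoint. Each contains an end of a removed edge, so there are at most eight. Pick a vertex of $K$ in each, and add the path from it to $\mathrm{top}(K)$.

If $p(X)=p^*$, then both $X$ and its complement contain a picked vertex, so an added edge leaves $X$. Hence $\max p$ decreases. After at most four such rounds, using at most 32 paths, (i) holds again.

*Restoring (ii).* For each edge of $\tau$, add the path from its lower end to $\mathrm{top}(K)$. If that edge left an unprocessed branch $K'$, then its lower end lies in $K'$ and $K'\subsetneq K$. So the new path leaves $K'$ as well. This uses at most four more paths. ∎

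## 4. Rounding the Relaxation

In this section we prove Lemma 2.2. Let $b^-(K)$ be the value of $b(K)$ when every variable is rounded down. A branch $K$ is *safe* if $b^-(K)\ge R(K)$.

A *state* $(\mathcal C,x,y)$ is *$\sigma$-feasible* if it is nonnegative, satisfies (1) and (2), and satisfies (3) for every unsafe branch. Recall that $\ell_K$ depends on whether $K\in\mathcal C$. No operation below decreases any $b^-(K)$, so a safe branch stays safe.

To *attach* a branch $K\in\mathcal C$, we do the following for each of its claws $\tau$. We add $y_{K,\tau}\chi^\tau$ to $x$, and for each edge of $\tau$ we add the path from its lower end to $\mathrm{top}(K)$ with weight $y_{K,\tau}$. Then we remove $K$ from $\mathcal C$ and delete its variables.

Attaching replaces each claw by walks from its tips to a common vertex, so no $f(S)$ decreases. No value of $b$ or $b^-$ decreases, and $b(K)$ grows by at least $k_K$. The vector $\bar x$ changes only by the added paths, which have total weight at most 4.

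### 4.1. The Algorithm

Let $g\ge2$ be a large integer constant. In bounds of the form $O(m)$ and $O(m/g)$ below, the hidden constants do not depend on $g$.

Suppose a phase starts with $m\ge1$ fractional variables. Let $M$ be the multiset consisting of every edge $e$ with $x_e$ fractional and the edges of every claw whose variable is fractional. Let $\mu(v)$ be the degree of $v$ in $M$, and put $\mu(X)=\sum_{v\in X}\mu(v)$. Then $|M|\le4m$ and $\mu(V)\le8m$. These quantities stay fixed during the phase. We classify the branches as follows.

- A branch $K$ is *small* if $\mu(K)<g$. A *piece* is a maximal small branch.
- A branch $K$ that is not small is *major* if $\mu(K)\ge gh$, or if $\mathrm{top}(K)$ has a sibling $v$ with $\mu(T_v)\ge g$.
- All remaining branches are *minor*.

One phase is shown in Figure 4.1.

---

1. For each minor branch $K$, add $2\mu(K)$ copies of the tree edge leaving $K$, and call $K$ *served*.

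   Give every vertex *load* zero, and go through the pieces and the major branches. The *demand* of a piece $K$ is $2\mu(K)$, and that of a major branch is 1. If the branch has a neighbor $u$ of load less than $g$, add as many copies of an edge between $u$ and the branch as the demand, add the demand to the load of $u$, and call the branch *served*.

2. Attach every branch of $\mathcal C$ that is served or is properly contained in a piece. Let $\varphi(v)$ be the number of tree edges from $v$ to its children that lie on a path added with fractional weight in this step.

3. Let $W$ be the set of vertices $v$ with load at least $g$ or with $\mu(v)+\varphi(v)\ge g$. Round up $x_e$ for every edge $e$ with no end in $W$.

4. For each piece $K$ and each fractional edge of $\delta(K)$, add the path from the lower end of that edge to $\mathrm{top}(K)$.

5. Call the pieces that are now unsafe *critical*. In each critical piece, add the paths given by Lemma 4.2.

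6. Increase $\sigma$ by $g$. Replace $(x,y)$ by a basic solution minimizing $c\cdot\bar x$ subject to:
   - each variable lies between the floor and the ceiling of its current value;
   - constraints (1) and (2), and constraint (3) for the currently unsafe branches;
   - for each $v\in W$, $\bar x(\delta(v))$ is at most the ceiling of its current value.

FIG. 4.1. *One phase of the rounding algorithm.*

---

The next three lemmas assume that the phase starts from a $\sigma$-feasible state.

**LEMMA 4.1.** *After Step 4 the following hold.*

(a) *There are $O(m/g)$ major branches, $O(m/g)$ vertices in $W$, and $O(m)$ fractional edges.*

(b) *No piece meets $W$. Each piece, and each vertex outside $W$, is incident with at most $g$ fractional edges.*

(c) *The state is $\sigma$-feasible, and every unsafe branch is major or is a critical piece.*

(d) *All neighbors of critical pieces, and all tips of claws of branches in $\mathcal C$, lie in $W$.*

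**LEMMA 4.2.** *In each critical piece $K$ one can find in polynomial time a vertex $s_K$ and at most $\sigma+g$ paths such that, once they are added,*
$$x(E(X,K-X))\ \ge\sum_{e\in E(X,V-K)}\lceil x_e\rceil\qquad\text{for all }X\subseteq K-s_K.\tag{4}$$

**LEMMA 4.3.** *After Step 6 there are $O(m/g)$ fractional variables.*

*Proof of Lemma 2.2.* Choose $g$ so that the bound in Lemma 4.3 is at most $m/2$. By Lemma 4.1(c), the current point is feasible for the linear program in Step 6. So each phase is well defined and ends in a feasible state for the new value of $\sigma$. After $O(h)$ phases all variables are integral, and thus $\sigma=O(h)$ throughout. Each linear program has integer constraints of polynomial bit length and is solved in the same way as (LP).

We claim that in one phase the new $\bar x$ exceeds the old one by $O(h)$. Steps 1–5 only increase $\bar x$, and they add the following amounts to the degree of a vertex.

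- Step 1 adds at most $4gh$ for the minor branches, since a vertex has at most one child that is the top of a minor branch. For the other branches it adds at most $3g$ at an upper end and at most $2g+h$ at a lower end.
- Step 2 adds at most $8h$, by (B1).
- Steps 3 and 4 add at most $3g$, by Lemma 4.1(b).
- Step 5 adds at most $2(\sigma+g)$, since the pieces are disjoint.

Step 6 does not increase the cost. It increases a degree by at most 1 in $W$, and by at most $g+\mu(v)\le2g$ at a vertex $v\notin W$. It increases $\bar x_e$ by at most $1+4h$, since claws contribute at most $4h$ to any edge. This proves the claim.

Finally, attach all branches remaining in $\mathcal C$ and let $\hat x=x$. Then $\hat x$ is integral, and it exceeds the initial $\bar x$ by $O(h^2)$. We have $\hat x(\delta(S))=f(S)\ge R(S)-\sigma$ for all $S$. For a branch $K$ we have $\hat x(\delta(K))=b(K)\ge R(K)$. Indeed, either $K$ was safe, or it had $b(K)\ge\ell_K\ge R(K)$, or it had $b(K)\ge R(K)-k_K$ and has just gained $k_K$. ∎

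### 4.2. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* (a) By (B1), $\sum_K\mu(K)\le8mh$, so at most $8m/g$ branches have $\mu(K)\ge gh$. The vertices $v$ with $\mu(T_v)\ge g$ form a rooted subtree with at most $8m/g$ leaves. At most $16m/g$ of them have a sibling in this subtree. So there are at most $24m/g$ major branches.

The total load is at most $16m+24m/g$. At most $4m$ paths are added with fractional weight, and each goes from a vertex to an ancestor. Hence $\sum_v\max\{\varphi(v)-1,0\}\le4m$. Together with $\mu(V)\le8m$, this gives $|W|=O(m/g)$.

After Step 2, a fractional edge belongs to $M$ or lies on a path of fractional weight. So a vertex $v$ is incident with at most $\mu(v)+\varphi(v)+1$ fractional edges. After Step 3 every fractional edge has an end in $W$, so there are at most $12m+2|W|$ of them.

(b) The bound for vertices outside $W$ follows from the previous paragraph. Let $v$ lie in a piece $K$. By (B3), $v$ is not a neighbor of a piece or of a major branch, so its load is zero. Each path of fractional weight starts at the lower end of an edge of $M$. Therefore $\mu(v)+\varphi(v)\le\mu(T_v)<g$, and $v\notin W$.

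It follows that after Step 3 all fractional edges incident with $K$ lie in $\delta(K)$. By (B2) there are at most $\mu(K)+1\le g$ of them.

(c) Constraints (1) and (2) are preserved. Consider a branch $K$ that was unsafe at the start of the phase.

Suppose $K$ is minor or is a served piece. After Step 2 we have $b(K)\ge R(K)+2\mu(K)$. The difference $b(K)-b^-(K)$ is at most the number of fractional edges in $\delta(K)$ plus the number of edges of remaining fractional claws in $\delta(K)$. Apart from the tree edge leaving $K$, these correspond to distinct members of $M$ with an end in $K$. The tree edge can be fractional only if $\mu(K)\ge1$. So the difference is at most $2\mu(K)$, and $K$ is safe.

Suppose $K$ is properly contained in a piece. After Step 2 no branch inside $K$ is in $\mathcal C$, and $x(\delta(K))=b(K)\ge R(K)$. For each edge of $\delta(K)$ that is fractional after Step 3, Step 4 adds a path leaving $K$. So $K$ is safe.

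Suppose $K$ is a served major branch that was in $\mathcal C$. Then $b(K)\ge(R(K)-k_K)+k_K+1$, which is the new value of $\ell_K$.

In every other case $K$ is major or is an unserved piece, $\ell_K$ is unchanged, and $b(K)$ has not decreased.

(d) By the proof of (c), critical pieces are unserved. Every branch remaining in $\mathcal C$ is an unserved piece or an unserved major branch. All neighbors of these unserved branches have load at least $g$. ∎

*Proof of Lemma 4.2.* Since $K$ is unsafe, $R(K)>0$. Choose $s_K\in K$ whose requirement to some vertex outside $K$ equals $R(K)$. No tip lies in $K$. So (2) gives $x(\delta(Y))\ge R(K)-\sigma$ whenever $s_K\in Y\subseteq K$. With capacities $\lceil x_e\rceil$, there is therefore an integral flow of value at least $R(K)-\sigma$ from $s_K$ to the set $V-K$.

As $K$ is unsafe and is incident with at most $g$ fractional edges, the total capacity of $\delta(K)$ is less than $R(K)+g$. So at most $\sigma+g$ units of this capacity are unused. For each unused unit, add the path from $s_K$ to the lower end of its edge.

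Now there is a flow from $s_K$ that saturates all of $\delta(K)$. The edges inside $K$ are integral, so flow conservation on $X$ gives (4). ∎

### 4.3. Proof of Lemma 4.3

In this subsection $x,y,f$ and $\sigma$ denote their values after Step 6. Let $F$ be the set of variables that are still fractional. The *row* of a constraint is its coefficient vector restricted to $F$. Since the solution is basic, the rows of the tight constraints have rank $|F|$.

Call $S$ *tight* if $f(S)=R_\sigma(S)$, and let $a(S)$ be its row. The coefficient of each variable in $f(S)$ is a symmetric submodular function of $S$. Hence, for tight sets $S$ and $S'$, one of the pairs $(S\cap S',S\cup S')$ and $(S-S',S'-S)$ consists of tight sets whose rows sum to $a(S)+a(S')$. By Jain's uncrossing argument [8], this property implies that any maximal laminar family of tight sets spans the rows of all tight sets.

Choose a laminar family $\mathcal L$ whose rows form a basis of this span. Extend it by other tight constraints to $|F|$ linearly independent rows, which we call *the basis*. Every $S\in\mathcal L$ has a nonzero row, so $R_\sigma(S)=f(S)>0$.

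**CLAIM 4.4.** *Suppose $S\cap W=\emptyset$, $R_\sigma(S)>0$ and $f(S)\le R_\sigma(S)$. Then more than $g$ edges of $\delta(S)$ were fractional before Step 6. In particular, $S$ is not contained in a piece.*

*Proof.* Before Step 6 we had $f(S)\ge R_\sigma(S)+g$. All tips lie in $W$, so claws contribute nothing to $f(S)$. Each fractional edge decreased by less than one, and the other edges did not change. The last statement follows from Lemma 4.1(b). ∎

Each edge that was fractional before Step 6 has at most one end outside $W$. By Claim 4.4 and Lemma 4.1(a), $\mathcal L$ has $O(m/g)$ minimal sets that avoid $W$. At most $|W|$ minimal sets meet $W$.

Call $S\in\mathcal L$ *regular* if it has exactly one child $S^-$ in $\mathcal L$ and $S-S^-$ avoids $W$. Any other set is minimal, or has at least two children, or is the smallest set containing some vertex of $W$. So there are $O(m/g)$ sets that are not regular.

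The *trace* of $S$ is $S\cap W$. A regular set has the same trace as its child, so the sets of $\mathcal L$ have $O(m/g)$ distinct traces.

For a regular set $S$ with trace $A$, call $S-S^-$ its *layer*. Layers are pairwise disjoint. The vector $a(S)-a(S^-)$ vanishes on claws and is supported exactly on the edges of $F$ with an end in the layer. Its entry is $-1$ if the other end is in $A$, and $+1$ if the other end is in $W-A$.

This vector is nonzero by linear independence. Its inner product with the current solution is an integer, since both sets are tight and all variables outside $F$ are integral. Hence *every layer is incident with at least two edges of $F$*.

Next we determine how layers meet critical pieces. Fix a trace $A$. For a critical piece $K$, put
$$\alpha_K=x(E(K,A)),\qquad\beta_K=x(E(K,W-A)).$$
By Lemma 4.1(d), $\alpha_K+\beta_K=x(\delta(K))=b(K)$. If there are critical pieces, designate one that maximizes $\min\{\alpha_K,\beta_K\}$ as *dominant* for $A$.

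**CLAIM 4.5.** *Let $S$ be a regular set with trace $A$, and let $K$ be a critical piece that is not dominant for $A$. If the layer of $S$ is incident with an edge of $F\cap\delta(K)$, then it is incident with all of them, and $\alpha_K=\beta_K$.*

*Proof.* For any set $Y$ with trace $A$, let $f_K(Y)$ be the total $x$-value of the edges of $\delta(Y)$ that have an end in $K$. No tip lies in $K$, so $f(Y)-f_K(Y)$ does not depend on $Y\cap K$.

Step 6 does not change the edges inside $K$, and it keeps each edge of $\delta(K)$ at or below its old ceiling. The edges of $F$ are strictly below their ceilings. Apply (4) to $X=K-Y$ if $s_K\in Y$, and to $X=K\cap Y$ otherwise. This gives
$$f_K(Y)\ge\beta_K\ \text{ if }s_K\in Y,\qquad f_K(Y)\ge\alpha_K\ \text{ if }s_K\notin Y.\tag{5}$$
The inequality is strict if $Y$ separates $s_K$ from the lower end of an edge of $F\cap\delta(K)$. Note that (5) holds for every critical piece, including the dominant piece $K^*$.

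Now let $Y\in\{S,S^-\}$. We show that
$$f_K(Y)\le\min\{\alpha_K,\beta_K\}.\tag{6}$$
Complementing $Y$ exchanges $\alpha$ and $\beta$, so we may assume $\beta_K\le\alpha_K$. Choose $u\in Y$ and $v\notin Y$ with $f(Y)=r_{uv}-\sigma>0$.

Suppose $v\in K$. Then $X=K-Y$ separates $v$ from $u$, and
$$f(X)\le f_K(Y)+\beta_K\le f_K(Y)+f_{K^*}(Y)\le f(Y)\le R_\sigma(X).$$
The first inequality holds because an edge leaving $X$ either goes to $Y$ or goes to $W-A$. The second uses dominance and (5). The third holds because $K$ and $K^*$ are not adjacent. As $X\subseteq K$ and $R_\sigma(X)>0$, this contradicts Claim 4.4.

So $v\notin K$, and $Y\cup K$ also separates $u$ from $v$. Therefore $f(Y)\le f(Y\cup K)$, which means $f_K(Y)\le\beta_K$. This proves (6).

By (6), inequality (5) is an equality for both $S$ and $S^-$. So neither set separates $s_K$ from the lower end of any edge of $F\cap\delta(K)$. One of these ends is in the layer. Hence all of them are, and so is $s_K$. Finally, $s_K\in S-S^-$ together with (5) and (6) gives $\alpha_K=\beta_K$. ∎

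Call a critical piece *ordinary* if its constraint (3) is in the basis and it is not dominant for any trace of a set in $\mathcal L$. This constraint reads $x(\delta(K))=\ell_K$ and has a nonzero row. So $\delta(K)$ contains at least two edges of $F$.

We now form groups of basis constraints and assign disjoint subsets of $F$ to them.

**Case 1.** A constraint (1) in the basis is assigned its variables in $F$. They sum to an integer, so there are at least two.

**Case 2.** An ordinary piece whose edges in $F$ are incident with no layer is assigned these edges. There are at least two.

**Case 3.** A regular set $S$ is grouped with the $j\ge0$ ordinary pieces whose edges in $F$ are incident with its layer. The group is assigned the $p$ edges of $F$ incident with the layer. By Claim 4.5, $p\ge\max\{2,2j\}$.

We show that $j=1$ and $p=2$ is impossible. In that case the layer and the piece $K$ are incident with the same two edges of $F$. By Claim 4.5, $\alpha_K=\beta_K=\ell_K/2$, and this is an integer because $\ell_K$ is even. So the two fractional edges both go to $A$ or both go to $W-A$. Then $a(S)-a(S^-)$ is plus or minus the row of constraint (3) for $K$, contradicting linear independence.

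It follows that $j+1\le3p/4$ for every group of this kind.

In all three cases, a group has at most $3/4$ as many constraints as assigned variables. The basis constraints that lie in no group belong to sets of $\mathcal L$ that are not regular, to dominant pieces, to major branches, or to vertices of $W$. There are $O(m/g)$ of each. Therefore
$$|F|\le\tfrac34|F|+O(m/g),$$
and so $|F|=O(m/g)$. This completes the proof of Lemma 4.3. ∎

## 5. Restoring the Connectivity Requirements

*Proof of Lemma 2.3.* Let $p(S)=R(S)-x(\delta(S))$, and suppose $p^*=\max_Sp(S)$ is positive. We show how to decrease this maximum while increasing each degree by at most $2h+2$. At most $d$ such rounds prove the lemma.

During a round $p^*$ is fixed, and $p$ refers to the current network. Call $S$ *deficient* if it avoids the root of $T$ and $p(S)=p^*$. A set is no longer deficient once an edge leaving it has been added. Since $p$ is symmetric, it suffices to eliminate all deficient sets.

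First add one copy of the tree edge above each heavy child. This increases each degree by at most 2.

We claim that from now on every deficient set $S$ contains a light vertex $w$ and a deficient subset of $T_w$. Take $u\in S$ and $v\notin S$ with $r_{uv}=R(S)$, and let $S_0$ be the component of $G[S]$ containing $u$. Then $R(S_0)\ge R(S)$ and $\delta(S_0)\subseteq\delta(S)$, so $S_0$ is deficient. Let $w$ be a vertex of $S_0$ of least depth. Every edge leaving $T_w$ goes to a proper ancestor of $w$, so $S_0\subseteq T_w$. The tree edge above $w$ leaves $S_0$, so $w$ is not heavy. This proves the claim.

Process the branches in order of nondecreasing size, maintaining that no processed branch contains a deficient set. Let $K$ be the next branch, and suppose it contains a deficient set. By the claim, every deficient subset of $K$ contains $\mathrm{top}(K)$, since otherwise a smaller branch would contain a deficient set.

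Thus, if $S,S'\subseteq K$ are deficient, then $S-S'$ is not. Weak supermodularity then shows that $S\cup S'$ is deficient. So the union $Y$ of all deficient subsets of $K$ is deficient.

By hypothesis $p(K)\le0$, so $Y\ne K$. Add the path from any vertex of $K-Y$ to $\mathrm{top}(K)$. It leaves every deficient subset of $K$. To compute $Y$, we test for each $w\in K$ whether some deficient set $S$ satisfies $w\in S\subseteq K$. This takes one minimum cut computation per ordered pair of vertices.

At the end no branch contains a deficient set, so by the claim none exists. We added at most one path inside each branch, and by (B1) these paths increase each degree by at most $2h$. ∎

## 6. Concluding Remarks

With parallel edges, the degree error in survivable network design need not depend on the requirements, although it must for the standard relaxation. Three questions remain.

The first is whether $O(\log^2 n)$ can be replaced by a constant. Our two logarithmic factors come from the number of phases and from the nesting depth of the branches.

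The second is whether the same degree guarantee can be combined with a constant ratio for arbitrary costs. The difficulty is that a depth-first search tree may be far more expensive than an optimal solution.

The third is whether an additive guarantee independent of the requirements holds when each edge may be used only once. All three of our main lemmas add extra copies of tree edges, so the present argument does not settle that case.
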